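# A Short Proof of Flatness for Elasto-Flexible Cables Carried by UAVs, Away from Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabellieri, Teeuwen, Shen, and Franchi found flat outputs for three classes of systems in which quadrotors carry a cable made of point masses and springs. This note proves their three results at once with a single rule: an unknown that occurs in only one equation, and for which that equation can be solved, is deleted together with it. The rule removes every equation of the model, and the unknowns that remain are the flat outputs. No earlier flatness result is used. As in the original work, the spring forces must be nonzero. We also make explicit two conditions that cannot be dropped: each thrust has a nonzero vertical component, and it is specified which segments are compressed and which robots are upside down.

## I. Introduction and Related Work

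To move a hose or a tether with a team of Uncrewed Aerial Vehicles (UAVs), one must plan many degrees of freedom through few inputs. Differential flatness [1] reduces this task to choosing a few output curves. For a cable that both bends and stretches, such outputs are given in [2, Results 1–3], and our aim is a simpler proof of those results. Three lines of earlier work are relevant.

*1) Towed cables and inextensible links:* Murray used flatness to plan motions of a towed cable [3]. Quadrotors carrying chains of rigid links are shown to be flat in [4] and [5]. The outputs in [5] include the tension in the link after each intermediate robot.

*2) Elasto-flexible cables:* The case of two robots holding the ends of a mass-spring cable is due to Gabellieri and Franchi [6]. Any number of robots is allowed in [2]. The proof there propagates forces along the cable, stops at each robot to invoke the flatness of the quadrotor [7], and then restarts. When both ends carry robots, it first invokes [6]. We know of no other proof of these results. We take from [2] the idea of inverting the spring law, and from [7] that of recovering the attitude from the thrust vector and the yaw.

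*3) Triangular systems:* Reading flat outputs off a triangular arrangement of the equations is an established idea [8]. Kaminski and Ollivier [9] study in general the systems whose flat outputs are a subset of their variables and whose equations need not be differentiated to be solved. Our deletion rule is an elementary instance of this idea. Recently, [10] showed by a relative-degree computation that a consensus network on a path, driven at one end, has the other end as a flat output.

The contributions of this note, all under the regularity conditions of Section II, are the following.

- It gives one self-contained proof of [2, Results 1–3], which needs neither [6] nor [7] and does not distinguish the three classes.
- The same proof shows that the outputs satisfy no differential relation. It also covers the output placements that [2] mentions without proof.
- The argument carries over to branched cables whose tips, except possibly a root, carry robots.

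## II. Model

We use the model of [2]. The cable has point masses at positions $p_i\in\mathbb R^3$, $i\in\mathcal I=\{1,\dots,n\}$. A quadrotor is attached by its center of mass to each mass in a set $\mathcal R\subseteq\mathcal I$ of size $n_R$, and $n\in\mathcal R$ always. The classes differ at the other end:

- in class (a), a further spring ties mass 1 to the ground at the origin;
- in class (b), mass 1 hangs freely;
- in class (c), $1\in\mathcal R$.

For $1\le i<n$, segment $i$ has stiffness $k_i>0$ and rest length $l_i>0$. It exerts on mass $i$ the force

$$f_i=H_i(p_{i+1}-p_i),\qquad H_i(d)=k_i\Big(d-l_i\frac{d}{\|d\|}\Big),\quad d\ne0, \tag{1}$$

and the opposite force on mass $i+1$. We set $f_n=0$, with $f_0=H_0(p_1)$ in class (a) and $f_0=0$ otherwise. We also write

$$a_i=m_i(\ddot p_i+ge_3)+c_i\dot p_i,$$

where $e_3$ is the upward unit vector and $c_i$ is a viscous coefficient. For $j\in\mathcal R$, the mass $m_j$ includes the robot and $c_j=0$. The symbols $f_i$ and $a_i$ are abbreviations, not additional unknowns.

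Robot $j$ has attitude $R_j\in SO(3)$, body angular velocity $\omega_j$, and inertia $J_j$. Its inputs are the thrust $T_j\in\mathbb R$ and the torque $\tau_j\in\mathbb R^3$. With $\hat\omega v=\omega\times v$, the dynamics for $j\in\mathcal R$ and $i\in\mathcal I\setminus\mathcal R$ are

$$a_j=f_j-f_{j-1}+T_jR_je_3, \tag{2a}$$

$$J_j\dot\omega_j=-\omega_j\times J_j\omega_j+\tau_j, \tag{2b}$$

$$\dot R_j=R_j\hat\omega_j, \tag{2c}$$

$$a_i=f_i-f_{i-1}. \tag{2d}$$

The state $x$ collects all the $p_i,\dot p_i,R_j,\omega_j$. The input $u$ collects the $T_j,\tau_j$ and has $4n_R$ components. A *motion* is a smooth solution of (2). The yaw $\psi_j$ is defined as in [7], by

$$R_j=R_z(\psi_j)R_x(\phi_j)R_y(\theta_j),\qquad |\phi_j|<\pi/2,$$

with $\psi_j$ and $\theta_j$ taken modulo $2\pi$.

We call $(x,u)$ *regular* if $f_i\ne0$ for $1\le i<n$, as assumed in [2], and the vertical component $T_j\cos\phi_j\cos\theta_j$ of each thrust is nonzero. Along a regular motion the signs

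$$\sigma_i=\operatorname{sgn}(\|p_{i+1}-p_i\|-l_i)\qquad\text{and}\qquad\operatorname{sgn}\cos\theta_j$$

cannot change. A *regime* is the open set of regular pairs with given signs. In ordinary flight all the signs are positive: the segments are stretched and the robots upright. Section IV shows that neither the thrust condition nor the choice of a regime can be omitted.

## III. Differential Flatness

A function $y$ of the state, with as many components as $u$, is a *flat output* in a regime if there are an integer $q$ and a smooth map $\Gamma$ such that every motion in the regime satisfies

$$(x,u)=\Gamma(y,\dot y,\dots,y^{(q)}).$$

This is the property considered in [2]. We call $y$ *free* if, moreover, $\Gamma$ has an open domain $U$ such that every smooth curve $y$ with $(y,\dots,y^{(q)})$ in $U$ is the output of a motion in the regime.

**Result 1.** *Let $s\in\{0,\dots,n-1\}$, and assume that $s=0$ or $1\in\mathcal R$. Put*

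$$\mathcal Y=\mathcal I\cap\Big(\{s,s+1\}\cup\{j+1: j\in\mathcal R,\ j>s\}\cup\{j-1: j\in\mathcal R,\ j\le s\}\Big).$$

*In every regime, the positions $p_k$, $k\in\mathcal Y$, and the yaws $\psi_j$, $j\in\mathcal R$, form a free flat output.*

*Remark.* For $s=0$, the output positions are $p_1$ and the $p_{j+1}$ with $j\in\mathcal R\setminus\{n\}$. This gives Results 1 and 2 of [2], for classes (a) and (b). In class (c), taking $s\ge1$ with $s,s+1\notin\mathcal R$ gives Result 3 of [2]. The cases in which $s$ or $s+1$ carries a robot are included as well.

*Proof.* Regard (2) as a system in the unknowns $p_i,\psi_j,\phi_j,\theta_j,\omega_j,T_j,\tau_j$. We apply one rule repeatedly.

> If an unknown $v$ occurs in only one remaining equation, and that equation is equivalent in the regime to a smooth formula for $v$ in terms of the other unknowns and their derivatives, record the formula and delete both $v$ and the equation.

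*1) The robots.* The torque $\tau_j$ occurs only in (2b), which gives it explicitly. Delete both. Now $\omega_j$ occurs only in (2c), which says $\hat\omega_j=R_j^\top\dot R_j$, the right side being skew-symmetric. Delete both. Now $(\phi_j,\theta_j,T_j)$ occurs only in (2a). Setting $w=R_z(\psi_j)^\top(a_j-f_j+f_{j-1})$ and dropping the index $j$, that equation reads

$$w=T\,(\sin\theta,\ -\sin\phi\cos\theta,\ \cos\phi\cos\theta)^\top .$$

In the regime, this is equivalent to $w_3\neq0$ and

$$\phi=-\arctan\frac{w_2}{w_3},\qquad \theta=\arctan\frac{w_1\cos\phi}{w_3},\qquad T=\frac{w_3}{\cos\phi\cos\theta}, \tag{3}$$

with $\pi$ added to $\theta$ if the regime has $\cos\theta<0$. Delete these three unknowns and (2a). Only the equations (2d) remain.

*2) The cable.* For a unit vector $e$ and $\rho>0$, we have $H_i(\rho e)=k_i(\rho-l_i)e$. So, in the regime, $H_i$ has the smooth inverse

$$G_i(f)=\frac{f}{k_i}+\sigma_il_i\frac{f}{\|f\|}, \tag{4}$$

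defined for $f\neq0$ if $\sigma_i=1$, and for $0<\|f\|<k_il_i$ if $\sigma_i=-1$.

Take the equations (2d) with $i>s$ in decreasing order of $i$. Here $i<n$, because $n\in\mathcal R$. The position $p_{i+1}$ can occur only in the equations of masses $i,i+1,i+2$, and of these only the first is left. It is equivalent to

$$p_{i+1}=p_i+G_i(f_{i-1}+a_i), \tag{5}$$

whose right side does not involve $p_{i+1}$. Delete both. Symmetrically, take the equations with $i\le s$ in increasing order. Here $i>1$, because $s\ge1$ implies $1\in\mathcal R$. Delete each of them together with

$$p_{i-1}=p_i-G_{i-1}(f_i-a_i). \tag{6}$$

*3) What is left.* No equation remains. The surviving unknowns $y$ are the yaws and the $p_k$ with $k\in\mathcal Y$. Since $n-n_R$ positions were deleted, $y$ has $4n_R$ components.

Each recorded formula involves only $y$ and unknowns deleted later. Substituting in reverse order therefore gives $(x,u)=\Gamma(y,\dots,y^{(q)})$, with $\Gamma$ smooth by the chain rule. Let $U$ be the open set on which all the substitutions are defined and the result lies in the regime. In the regime the formulas are equivalent to (2), so the motions are exactly the images under $\Gamma$ of the curves $y$ with $(y,\dots,y^{(q)})$ in $U$. ∎

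The same rule handles branched cables. Place the masses at the vertices of a rooted tree, with a segment obeying (1) on each edge. In (2a) and (2d), replace the difference of the two spring forces by the sum of the forces of all incident segments. Regimes are defined as before.

**Result 2.** *Assume that every mass without children carries a robot, and choose one child of each mass that carries no robot. In every regime, the positions of the masses not chosen and the yaws form a free flat output.*

*Proof.* In step 2, take the equations in decreasing order of distance from the root. When the turn of mass $i$ comes, its chosen child and that child's children have no equations left. The position of the chosen child thus occurs only in the equation of $i$, through a single segment, and (4) solves for it. Delete both. Steps 1 and 3 go through as before. ∎

### A. Trajectory Generation

Running the deletions backward gives the planner. From a desired output, (5) and (6) give the positions, (3) gives the attitudes and thrusts, and (2c) and (2b) give the torques. Each of the $n-n_R$ position formulas costs at most two derivatives, and the robot formulas cost four more. Hence $q=2(n-n_R)+4$ suffices.

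For example, the experiments of [2] have $n=6$, $\mathcal R=\{1,6\}$, and $s=3$. The equations of masses $5,4,2,3$ are deleted with $p_6,p_5,p_1,p_2$, respectively. This leaves $p_3,p_4,\psi_1,\psi_6$.

## IV. Discussion

The conditions of Section II do not weaken the results of [2], which need them implicitly. If $T_j\equiv0$ or $\cos\theta_j\equiv0$, the roll $\phi_j$ drops out of (2a) and can be varied without changing $y$. If $\cos\phi_j=0$, the yaw is undefined.

The regime must also be specified. Replacing $(T_j,\theta_j)$ by $(-T_j,\theta_j+\pi)$ preserves (2a) and $y$. Likewise, take class (b) with $n=2$, $\mathcal R=\{2\}$, and $m_1g<k_1l_1$. The two configurations

$$p_2=p_1+(m_1g/k_1\pm l_1)\,e_3$$

are equilibria with the same output. The inversion printed in [2, eq. (6)] is the compressed branch $\sigma_i=-1$ of (4), and Result 1 covers both branches.

A flat output determines its parametrization, so (5) necessarily agrees, up to this sign, with the recursion in [2]. The saving comes from the order of the argument. All robot equations are removed before the cable is considered, so nothing has to stop and restart at a robot. The cable is then dismantled from its robot-held ends, so no starting force has to be found. This is why the ground spring needs no treatment of its own and class (c) needs no appeal to [6]. Finally, each step is an equivalence, so the freedom of the outputs, on which trajectory generation relies, comes without a separate argument.

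## V. Conclusions

Away from vanishing spring forces and vanishing vertical thrusts, and once a regime is fixed, each equation of the elasto-flexible cable model merely defines one of the unknowns. Deleting the equations in turn, first at the robots and then from the ends of the cable inward, leaves exactly the flat outputs of [2] in all three classes.
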